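# No Free Lunch Theorems for Search Spaces without Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which doubly transitive groups of symmetries force all search algorithms to perform alike. These are the groups that leave a search space without any notion of neighborhood. For a fixed number of evaluations and of cost values, we show that the only free lunches that persist on large spaces come from linear structure, and that four evaluations detect them. In all other cases, every algorithm behaves asymptotically like random search under every invariant prior. This includes groups with fewer than $n^3$ elements acting on $n$ points. Equivalently, we classify the finite doubly transitive groups for which de Finetti's theorem holds asymptotically. As a consequence, a random function on the projective line over $\overline{\mathbb F}_p$ whose law is invariant under Möbius maps is exchangeable.

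## 1 Introduction

A search algorithm evaluates an unknown cost function $f:\mathcal X\to\mathcal Y$ at a sequence of points, choosing each from the costs already seen. Wolpert and Macready [20] showed that under the uniform prior $P(f)$ all such algorithms perform equally well. They asked how far one can move from that prior and still have a "no free lunch" (NFL) theorem.

For exact equality over complete runs the answer is known: the prior must be invariant under every permutation of $\mathcal X$ [12, 16]. A nontrivial neighborhood relation on $\mathcal X$ is incompatible with that much symmetry [11], and neighborhoods are the usual explanation of why search works. This leaves open whether anything else can make it work.

To pose the question, we describe what is not known about $f$ by a group $G$ of permutations of $\mathcal X$ under which the prior is invariant. No nontrivial neighborhood relation is preserved exactly when $G$ is *doubly transitive*, meaning that it can carry any ordered pair of distinct points to any other.

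One might expect this condition to have few consequences. For example, the Möbius group $\mathrm{PGL}_2(q)$ acts on $n=q+1$ points and has fewer than $n^3$ elements. It carries a given quadruple to only about one quadruple in $n$. There seems to be ample room for an invariant prior under which some quadruples are better places to search than others.

Our central result is that no such prior exists, for quadruples or for tuples of any fixed length. More generally, a doubly transitive group permits a free lunch only when it is affine, projective over a small field, or symplectic over $\mathbb F_2$. In those cases four evaluations reveal it. The result concerns large spaces and a fixed number of evaluations, and we show that some such restriction is necessary.

Section 2 states the theorem and reduces it to a mixing estimate. Section 3 constructs the free lunches. Section 4 proves the mixing estimate for the four families of rank one groups, using a lemma proven in appendix A. Section 5 treats the remaining groups, and section 6 discusses the result. A reader interested only in the implications for search can stop after section 3.

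Several other lines of work bear on the problem. The "focused" NFL theorems of [19] use small sets of functions, but concern a given collection of algorithms. The finite de Finetti theorem of [5] assumes the full symmetric group. Jahel and Tsankov [13] and Tsankov [18] prove de Finetti theorems for infinite permutation groups without algebraicity, in which fixing finitely many points leaves every other point with an infinite orbit. For Möbius maps, fixing three points fixes everything.

The closest precedents for our case of the projective line are counts of polynomial and rational progressions in finite fields [2, 10, 15]. We borrow several tools from that subject. They are the uniformity norms of Gowers [7], dual functions [8], the polynomial induction of Bergelson [1] in its nilpotent form [14], and Peluse's idea of lowering the degree of a uniformity norm on a dual function [15]. What we add is the observation that a rank one group provides many coordinate systems on $\mathcal X$. A function useful for prediction would have to be structured in all of them, and we show that only constants are.

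## 2 No Free Lunch Theorem for Doubly Transitive Spaces

Let $\mathcal X$ and $\mathcal Y$ be finite, with $n=|\mathcal X|$. An algorithm $a$ maps the points and costs seen so far to a new point, possibly at random. Write $d^y_m\in\mathcal Y^m$ for the first $m\le n$ costs it sees. A prior is *$G$-invariant* if $P(f\circ g)=P(f)$ for all $g\in G$.

The largest free lunch compatible with $G$ is

$$L_m(G,\mathcal Y)=\sup_{P,a_1,a_2}\ \frac12\sum_{y\in\mathcal Y^m}\big|P(d_m^y=y\mid a_1)-P(d_m^y=y\mid a_2)\big|,$$

where $P$ ranges over $G$-invariant priors. This bounds the difference between two algorithms in any performance measure $\Phi(d^y_m)\in[0,1]$. It is nondecreasing in $m$. We write $L_m(G)$ when $\mathcal Y=\{0,1\}$.

We use the classification of finite doubly transitive groups, which rests on that of the finite simple groups; see [3] and [6, §7.7]. For $n>276$, every such group is of one of three types.

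i) $G$ contains the alternating group, or it contains one of $\mathrm{PSL}_2(q)$, $\mathrm{PSU}_3(q)$, $\mathrm{Sz}(q)$, $\mathrm{Ree}(q)$, acting on $q+1$, $q^3+1$, $q^2+1$, $q^3+1$ points respectively.

ii) $\mathrm{PSL}_d(q)\le G\le \mathrm{P\Gamma L}_d(q)$ with $d\ge3$, acting on the points of projective space.

iii) $G$ is a group of affine maps of $\mathbb F_p^d$ with $p$ prime, or it is $\mathrm{Sp}_{2d}(2)$ acting on one of its two orbits of quadratic forms.

Put $\kappa=n$ for type i) and $\kappa=q$ for type ii). Throughout, $C$ and $c$ are positive constants depending only on $m$, which may change from line to line.

**Theorem:** For groups of types i) and ii),

$$L_m(G,\mathcal Y)\le C\,|\mathcal Y|^m\,\kappa^{-c}. \tag{1}$$

On the other hand,

$$L_3(G)\ge\frac1{2q^2}\ \text{ for type ii)},\qquad L_4(G)\ge\frac1{125}\ \text{ for type iii)}. \tag{2}$$

So a sequence of doubly transitive groups of growing degree forces NFL in the limit if and only if it is eventually of types i) and ii), with $\kappa\to\infty$. Combining Eqs. (1) and (2), and absorbing $n\le276$ into $C$, gives a statement that does not mention the list.

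**Corollary:** For every doubly transitive group on $n\ge\max(m,4)$ points,

$$L_m(G,\mathcal Y)\le C\,|\mathcal Y|^m\Big(L_4(G)+\frac1n\Big)^{c}. \tag{3}$$

In words, a doubly transitive symmetry that rules out a free lunch with four binary evaluations rules it out with any fixed number. Four cannot be replaced by three. The full affine group of $\mathbb F_2^d$ is triply transitive, so it has $L_3=0$, but it is of type iii).

### 2.1 Proof for deterministic search

The idea is that fixing the costs an algorithm sees also fixes the points it visits. Adaptivity then plays no role, and we need only understand how $G$ moves a fixed set of points.

For distinct $\xi_0,\dots,\xi_m\in\mathcal X$ and functions $\phi_j:\mathcal X\to\mathbb C$ with $|\phi_j|\le1$, define

$$\Lambda(\phi_0,\dots,\phi_m)=\mathbb E_{g\in G}\prod_{j=0}^m\phi_j(g\xi_j).$$

Here and below, $\mathbb E$ denotes a uniform average. Sections 4 and 5 establish the following mixing estimate.

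**Theorem:** For groups of types i) and ii), and for all such points and functions,

$$\Big|\Lambda(\phi_0,\dots,\phi_m)-\prod_j\mathbb E\,\phi_j\Big|\le C\kappa^{-c}. \tag{4}$$

Geometrically, every subset of $\mathcal X$ contains about the same share of the copies of every configuration as a random subset of its size would.

To deduce Eq. (1), fix a deterministic algorithm and a sequence $y\in\mathcal Y^m$. Feeding the algorithm the costs $y_1,y_2,\dots$ produces distinct points $\xi_1,\dots,\xi_m$. It sees $y$ on $f$ if and only if $f(\xi_i)=y_i$ for all $i$.

By invariance we may replace $f$ with $f\circ g$ for a uniform $g\in G$. Let $\beta_f(y_i)$ be the fraction of points with cost $y_i$. Applying Eq. (4) to the indicators of the sets $f^{-1}(y_i)$ gives

$$\Big|P(d^y_m=y\mid a)-\sum_fP(f)\prod_{i=1}^m\beta_f(y_i)\Big|\le C\kappa^{-c}. \tag{5}$$

The sum over $f$ describes independent uniform sampling and does not involve $a$. Summing over $y$ proves Eq. (1).

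### 2.2 More general kinds of search

A stochastic algorithm is a mixture of deterministic ones, so Eqs. (5) and (1) hold for it too.

The dependence on $|\mathcal Y|$ disappears for *ordinal* algorithms, which use real costs only through their order, ties included. Measure performance by a function $\Phi:[0,1]^m\to[0,1]$ of the quantiles of the costs found, where $\Phi$ is 1-Lipschitz in the maximum norm. Then for types i) and ii), all ordinal algorithms have the same expected performance up to $C\kappa^{-c}$.

To see this, condition on the orbit of $f$. Cut the cost range into at most $2k+1$ intervals, each of which either is a single value or holds at most a fraction $1/k$ of the points. Run the algorithm on the function that reports only the interval. By Eq. (5), what it sees is within $C(2k+1)^m\kappa^{-c}$ of independent sampling in total variation.

This run agrees with the true run unless two of its points fall in one interval of the second kind. Under independent sampling that has probability at most $m^2/k$. The intervals determine the quantiles to within $1/k$, so taking $k$ to be a small power of $\kappa$ proves the claim.

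On an infinite space the theorem becomes exact.

**Corollary:** Let $K$ be an infinite algebraic extension of a finite field, and let $\mathcal X=K\cup\{\infty\}$. Every prior on $\mathbb R^{\mathcal X}$ that is invariant under $\mathrm{PGL}_2(K)$ is exchangeable. Hence all algorithms have the same distribution of $d^y_m$, for every $m$.

**Proof:** Any two $m$-tuples of distinct points lie in $\mathbb F_q\cup\{\infty\}$ for arbitrarily large subfields $\mathbb F_q\subset K$. For Borel sets $A_i$, Eq. (4) shows that the probabilities of $\{f(\xi_i)\in A_i\text{ for all }i\}$ for the two tuples differ by at most $Cq^{-c}$. They are therefore equal. By de Finetti's theorem the prior is a mixture of i.i.d. laws, and under each of these every algorithm sees an i.i.d. sequence. QED.

## 3 Distinctions between algorithms

We now prove Eq. (2). In each case we compare the probability that all the costs seen are 0. So the algorithms differ even in the largest cost they find.

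**Projective spaces.** Choose a uniformly random linear form $\ell$. Put $f=0$ where $\ell$ vanishes and $f=1$ elsewhere. Three collinear points all have cost 0 with probability $q^{-2}$. For three noncollinear points the probability is $q^{-3}$. The difference is at least $1/(2q^2)$.

**Affine spaces over $\mathbb F_2$.** Let $f$ be a uniformly random affine function. The probability is $1/8$ for the four points of an affine plane, and $1/16$ for four affinely independent points.

**Symplectic groups.** Here $\mathcal X$ consists of $2^{d-1}(2^d\pm1)$ points in an affine space of size $4^d$ over $\mathbb F_2$, on which $G$ acts affinely. Since $\binom n2>4^d$, two pairs in $\mathcal X$ have the same difference, and so form a plane. The preceding prior, restricted to $\mathcal X$, gives the same two probabilities.

**Affine spaces over $\mathbb F_p$ with $p$ odd.** Let $I=\{1,\dots,\lfloor p/3\rfloor\}$ and $\alpha=|I|/p\in[1/5,1/3]$. Choose a uniformly random affine function $\ell$, and put $f=0$ exactly where $\ell\in I$.

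Consider three points in arithmetic progression. The values of $\ell$ at the two ends are independent and uniform. If they are integers in $I$ of equal parity, the middle value is in $I$ as well. So the probability of three zeros is at least $\alpha^2/2$.

For random search it is at most $\alpha^3+1/n$, because $\ell$ is constant with probability $1/n$. The difference is at least $3/250-1/n\ge1/125$. This completes the proof of Eq. (2).

We also note two limits on Eq. (1). First, for $\mathrm{PGL}_2(q)$ and a prior uniform on the orbit of an injective $f$, three costs identify the function. So some restriction on $\mathcal Y$, or on the algorithms, is needed.

Second, suppose $|G|\le n^3$, and take the orbit of a binary $f$ with $\lfloor n/2\rfloor$ ones. A fixed search order produces at most $n^3$ cost sequences. For $m=\lceil3\log_2n\rceil+2$ and large $n$, random search gives each sequence probability at most $2^{1-m}$. Hence $L_m(G)\ge1/2$, and no theorem of this kind can go beyond logarithmically many evaluations.

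## 4 The rank one groups

It suffices to prove Eq. (4) when $\mathbb E\phi_0=0$. The general case follows by splitting off the mean of one function at a time. In this section we do this for $G=\mathrm{PGL}_2(q)$, $\mathrm{PGU}_3(q)$, $\mathrm{Sz}(q)$ and $\mathrm{Ree}(q)$.

The proof has three steps. We first bound $\Lambda$ by a measure of the additive structure of $\phi_0$. By changing coordinates, we then show that an additive character cannot be predicted from values at other points. Finally we deduce that no function of mean zero can be predicted.

Call a quantity *negligible* if its absolute value is at most $Cn^{-c}$, uniformly in all the points and functions involved. We may assume that $n$ is large in terms of $m$.

### 4.1 Coordinates

The four actions have a common description in terms of a field $K$, an automorphism $\theta$ of $K$, and a group $U\subseteq K^\nu$.

| $G$ | $K$ | $t^\theta$ | $\nu$ | $U$ |
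|---|---|---|---|---|
| $\mathrm{PGL}_2(q)$ | $\mathbb F_q$ | not used | 1 | $K$ |
| $\mathrm{PGU}_3(q)$ | $\mathbb F_{q^2}$ | $t^q$ | 2 | $x_2+x_2^\theta=x_1^{1+\theta}$ |
| $\mathrm{Sz}(q)$, $q=2^{2e+1}$ | $\mathbb F_q$ | $t^{2^{e+1}}$ | 2 | $K^2$ |
| $\mathrm{Ree}(q)$, $q=3^{2e+1}$ | $\mathbb F_q$ | $t^{3^{e+1}}$ | 3 | $K^3$ |

The product in $U$, and the dilations $\delta_t$, are given by the first $\nu$ coordinates of

$$\begin{aligned}
xy&=\big(x_1+y_1,\ \ x_2+y_2+x_1y_1^\theta,\ \ x_3+y_3+x_1y_2-x_2y_1-x_1y_1^{1+\theta}\big),\\
\delta_tx&=\big(tx_1,\ \ t^{1+\theta}x_2,\ \ t^{2+\theta}x_3\big).
\end{aligned}\tag{6}$$

Each $\delta_t$ is an endomorphism of $U$. The identity element is $o=(0,\dots,0)$. We use two standard facts.

a) $\mathcal X=U\cup\{\infty\}$, and the stabilizer of $\infty$ consists of the maps $x\mapsto u\,\delta_t(x)$ with $u\in U$ and $t\ne0$.

b) Some $w\in G$ interchanges $o$ and $\infty$ and has the following property. For $x\in U\setminus\{o\}$, the first coordinate $R(x)$ of $wx$ equals $A(x)/N(x)$. Here $A$ and $N$ are polynomials of absolutely bounded degree in the $x_i$ and $x_i^\theta$, and $N(x)\ne0$ for $x\ne o$. Moreover $R(\delta_tx)=R(x)/t^*$, where $t^*=t^\theta$ in the unitary case and $t^*=t$ otherwise.

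For the projective line, $R(x)=1/x$. In the unitary case $x$ is the point $(x_2^\theta:x_1:1)$ of the Hermitian curve, $w$ swaps the outer coordinates, and $R(x)=x_1/x_2^\theta$. For the Suzuki and Ree groups these facts are Tits' description [17]; see also [6, §7.7] and [4, 9].

We will also need to count zeros. If $Q$ is a nonzero polynomial of degree at most $D$ in two variables, then

$$\Pr_{t\in K}\big[Q(t,t^\theta)=0\big]\le D\sqrt{3/|K|}. \tag{7}$$

Indeed $t^\theta=t^r$ with $\sqrt{|K|}\le r\le\sqrt{3|K|}$. If $D<r$, then $Q(t,t^r)$ is a nonzero polynomial of degree at most $Dr$. Otherwise the bound is trivial. When $\nu=1$ our polynomials involve $t$ alone, and the bound holds as well.

For the rest of this section, means, variances and $L^2$ norms of functions are taken over $U$. Omitting the point $\infty$ has a negligible effect.

Say that a function has *level $k$* if on $U$ it depends only on the first $k$ coordinates. Every function has level $\nu$.

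Let $Z_k$ be the additive group of $k$th coordinates of those elements of $U$ whose earlier coordinates vanish. Thus $Z_k=K$, except that in the unitary case $Z_2$ is the $\mathbb F_q$-line of elements of trace zero. When $U$ is truncated to its first $k$ coordinates, $Z_k$ is a central subgroup.

For $k\ge2$ it also lies in the commutator subgroup of the truncated group. When $k=3$, the commutators include all values $2x_1y_2$. When $k=2$, they include all values $x_1^{1+\theta}(s^\theta-s)$ with $s\in K$. The elements $x_1^{1+\theta}$ fill $\mathbb F_q$ in the unitary and Suzuki cases, and include all squares in the Ree case, so these commutators generate $Z_2$.

For $\phi$ of level $k$ and $z\in Z_k$, let $\phi^z$ be $\phi$ with $z$ added to the $k$th coordinate of its argument. This is the composition of $\phi$ with a left translation, which belongs to $G$. Put

$$\Delta_z\phi=\phi^z\,\overline\phi,\qquad W^k_s(\phi)=\mathbb E_{z_1,\dots,z_s\in Z_k}\big|\mathbb E\,\Delta_{z_1}\cdots\Delta_{z_s}\phi\big|.$$

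The following is proven in appendix A.

**Lemma:** Let $m\ge1$ and $1\le k\le\nu$. There are integers $s,S\ge1$, depending only on $m$, $k$ and $\nu$, such that whenever $\phi_0$ has level $k$,

$$|\Lambda(\phi_0,\dots,\phi_m)|^{2^S}\le3^s\,W^k_s(\phi_0)+Cn^{-c}. \tag{8}$$

### 4.2 Dual functions

Fix $\xi_0$. For $m\ge1$, let $\mathcal D_m$ be the convex hull of the *dual functions*

$$F(x)=\mathbb E_{g:\,g\xi_0=x}\prod_{j=1}^m\phi_j(g\xi_j),$$

where $|\phi_j|\le1$ and $\xi_j\ne\xi_0$. We allow repetitions among $\xi_1,\dots,\xi_m$, since the factors at a repeated point can be merged. The average of $\phi_0F$ over $\mathcal X$ is $\Lambda(\phi_0,\dots,\phi_m)$. So our task is to show that dual functions are nearly constant.

The class $\mathcal D_m$ contains the constants of modulus at most 1. It is preserved by multiplication by such constants, by complex conjugation, and by composition with elements of $G$.

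Moreover $\mathcal D_m\cdot\mathcal D_{m'}\subseteq\mathcal D_{m+m'}$. To see this, write two independent elements sending $\xi_0$ to $x$ as $g$ and $gb$, with $b$ uniform in the stabilizer of $\xi_0$. For each $b$ the resulting product is a dual function, formed from the points $\xi_j$ and $b\xi_j'$.

**Lemma:** For $F\in\mathcal D_m$ and every nontrivial additive character $\chi$ of $K$,

$$\big|\mathbb E_{x}F(x)\chi(x_1)\big|\le Cn^{-c}. \tag{9}$$

**Proof:** Put $\psi(x)=\chi(x_1)$ on $U$ and $\psi(\infty)=0$. We must bound $\Lambda(\psi,\phi_1,\dots,\phi_m)$.

This quantity is unchanged when all the functions are composed with the same $g\in G$. So by Eq. (8) with $k=\nu$, it suffices to show that $\mathbb E_gW^\nu_s(\psi\circ g)$ is negligible. By Cauchy–Schwarz, the square of this is at most

$$\mathbb E_{z_1,\dots,z_s}\,\mathbb E_g\big|\mathbb E\,\Delta_{z_1}\cdots\Delta_{z_s}(\psi\circ g)\big|^2 .$$

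Expanding the square gives a product of values of $\psi\circ g$ at $2^{s+1}$ points $\eta_0,\eta_1,\dots$ of $U$, with half the factors conjugated. These points are independent of $g$, and they are distinct except with negligible probability.

Fix distinct $\eta_j$. By absorbing a translation into $g$ we may take $\eta_0=o$. The product is 0 if some $g\eta_j=\infty$. Otherwise it is $\chi(\Sigma(g))$, where

$$\Sigma(g)=\sum_j\epsilon_j\,(g\eta_j)_1,\qquad \epsilon_j=\pm1,\qquad\sum_j\epsilon_j=0.$$

Replacing $g$ by $\delta_tg$ multiplies $\Sigma$ by $t$. If $\Sigma\neq0$, the average of $\chi(t\Sigma)$ over $t\ne0$ is $-1/(|K|-1)$. So it remains to show that the event $\Sigma(g)=0$ has negligible probability.

Unless $g$ fixes $\infty$, we can write $g=bwu$, where $b$ fixes $\infty$ and $u$ is a uniformly random translation. By fact a) and $\sum\epsilon_j=0$, the factor $b$ does not affect whether $\Sigma$ vanishes. Write $u=\delta_tv$, with $v\in U$ and $t\ne0$ independent and uniform. By fact b), the equation $\Sigma=0$ becomes

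$$\epsilon_0\frac{R(v)}{t^*}+\sum_{j\ge1}\epsilon_j\frac{A(\delta_t(v)\eta_j)}{N(\delta_t(v)\eta_j)}=0 .$$

Clear the denominators. Since $(t^\theta)^\theta$ is $t$, $t^2$ or $t^3$, the result is a polynomial equation in $t$ and $t^\theta$ of degree at most $C$. Its constant term is

$$\epsilon_0\,R(v)\prod_{j\ge1}N(\eta_j).$$

Each $N(\eta_j)$ is nonzero because $\eta_j\neq o$. Also $v\ne o$ and $R(v)\ne0$ except with negligible probability, because $w$ is a bijection. Eq. (7) now completes the proof. QED.

### 4.3 Dual functions are nearly constant

**Lemma:** For $0\le k\le\nu$ and every $m$, each $F\in\mathcal D_m$ of level $k$ satisfies

$$\operatorname{Var}F\le Cn^{-c}. \tag{10}$$

**Proof:** We use induction on $k$, for all $m$ simultaneously. The case $k=0$ is trivial, so let $k\ge1$.

Decompose $F$ according to the characters of $Z_k$:

$$F=\sum_\chi F_\chi,\qquad F_\chi=\mathbb E_z\,\overline{\chi(z)}F^z.$$

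The components are orthogonal, have level $k$, and belong to $\mathcal D_m$.

We first show that $H=F_\chi$ has negligible norm when $\chi\ne1$. For $k=1$ this is Eq. (9). For $k\ge2$, put $\rho=\|H\|^2$ and consider

$$H_u(x)=H(ux)\overline{H(x)},\qquad u\in U.$$

This function lies in $\mathcal D_{2m}$. It has level $k-1$, because $Z_k$ is central and $H^z=\chi(z)H$. So its variance is negligible by induction. In particular $|H|^2=H_o$ is negligibly far from the constant $\rho$ in $L^2$. Therefore, up to negligible errors and for every $u$,

$$|\mathbb EH_u|^2\approx\mathbb E|H_u|^2=\mathbb E_x|H(ux)|^2|H(x)|^2\approx\rho^2 .$$

On the other hand, $Z_k$ acts by $\chi$ on the span of the left translates of $H$. As $Z_k$ lies in the commutator subgroup, this representation has no one-dimensional constituent. Schur's orthogonality relations then give $\mathbb E_u|\mathbb EH_u|^2\le\rho^2/2$. Comparing the two estimates shows that $\rho$ is negligible.

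Next, $\mathbb E\,\Delta_zF=\sum_\chi\chi(z)\|F_\chi\|^2$. By Parseval's identity,

$$\mathbb E_z\Big|\mathbb E\,\Delta_zF-\|F_1\|^2\Big|^2=\sum_{\chi\ne1}\|F_\chi\|^4\le\max_{\chi\ne1}\|F_\chi\|^2 .$$

The component $F_1$ has level $k-1$, so by induction $\|F_1\|^2$ differs negligibly from $|\mathbb EF|^2$. We conclude that for every $m$, and every $F\in\mathcal D_m$ of level $k$,

$$\mathbb E_z|\mathbb E\,\Delta_zF|\le|\mathbb EF|+Cn^{-c}. \tag{11}$$

Now let $F^\circ=(F-\mathbb EF)/2$, which is again in $\mathcal D_m$. Its iterated differences of order $s-1$ have level $k$ and lie in $\mathcal D_{2^{s-1}m}$. Applying Eq. (11) to them shows that $W^k_s(F^\circ)$ exceeds $W^k_{s-1}(F^\circ)$ by at most a negligible amount. Since $W^k_0(F^\circ)=0$, it follows that $W^k_s(F^\circ)$ is negligible for every $s$ bounded in terms of $m$.

Finally, because $F^\circ\in\mathcal D_m$, the quantity $\|F^\circ\|^2$ is, up to a negligible error, a convex combination of terms $\Lambda(\overline{F^\circ},\phi_1,\dots,\phi_{m'})$ with $1\le m'\le m$. Each of these is negligible by Eq. (8). QED.

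Taking $k=\nu$ in Eq. (10) shows that $\Lambda$ is negligible whenever $\phi_0$ has mean zero. This proves Eq. (4) for the four rank one groups.

## 5 The remaining groups

If Eq. (4) holds for a subgroup of $G$, then it holds for $G$, by averaging over cosets. So we need only consider the smallest group in each family. As before, assume $\mathbb E\phi_0=0$.

For any doubly transitive group and any $x\ne x'$,

$$\mathbb E_g\,\phi_0(gx)\overline{\phi_0(gx')}=-\frac{\mathbb E|\phi_0|^2}{n-1}. \tag{12}$$

**Alternating groups.** For $n\ge m+3$, the points $g\xi_j$ are a uniform sample without replacement. Hence $|\Lambda|\le m/(n-m)$.

**The groups $\mathrm{PSL}_2(q)$ and $\mathrm{PSU}_3(q)$.** Each is a doubly transitive normal subgroup $G_0$, of index at most 3, in a group $G$ treated in section 4. Let $\Lambda_B$ denote the average defining $\Lambda$, restricted to a coset $B$ of $G_0$. Then

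$$\mathbb E_B|\Lambda_B|^2=\mathbb E_{\gamma\in G_0}\,\Lambda\big((\phi_0\circ\gamma)\overline{\phi_0},\dots,(\phi_m\circ\gamma)\overline{\phi_m}\big),$$

where $\Lambda$ on the right is taken over $G$. By Eq. (12), the mean of $(\phi_0\circ\gamma)\overline{\phi_0}$ has second moment at most $3/n$ as $\gamma$ varies. Eq. (4) for $G$ therefore makes the right side negligible. The left side is at least $|\Lambda_{G_0}|^2/3$.

**The groups $\mathrm{PSL}_d(q)$ with $d\ge3$.** We may assume $q\ge m$. Represent points by vectors. The $m$ lines joining $\xi_0$ to the other $\xi_j$ cover at most $1+mq$ points, so there is a point $v$ on none of them.

Choose linear forms $\ell_j$ with $\ell_j(\xi_0)=1$ and $\ell_j(\xi_j)=\ell_j(v)=0$. For $h\in\mathbb F_q^m$, the map

$$\tau_h(x)=x+\sum_jh_j\ell_j(x)\,v$$

has determinant 1. Replace $g$ by $g\tau_h$ in $\Lambda$ and average over $h$. For $j\geq 1$, the factor $\phi_j(g\tau_h\xi_j)$ does not depend on $h_j$. One application of Cauchy–Schwarz for each $j$ removes these factors and gives

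$$|\Lambda|^{2^m}\le\mathbb E_{g}\,\mathbb E_{h^0,h^1}\prod_{\omega\in\{0,1\}^m}\phi_0^{(\omega)}\Big(g\Big(\xi_0+\sum_jh_j^{\omega_j}v\Big)\Big).$$

Here $h^0,h^1$ are independent copies of $h$, and $\phi_0^{(\omega)}$ is $\phi_0$ or its conjugate according to the parity of $\omega$.

The $2^m$ points to which $g$ is applied lie on the line $\Pi$ through $\xi_0$ and $v$. They are distinct except with probability at most $4^m/q$. The stabilizer of $\Pi$ acts on $\Pi$ as $\mathrm{PGL}_2(q)$, so section 4 bounds the right side by

$$\mathbb E_g\big|\mathbb E_{x\in\Pi}\,\phi_0(gx)\big|^{2^m}+Cq^{-c}.$$

By Eq. (12), the first term is at most $1/(q+1)$. No constant depends on $d$. This completes the proof of Eq. (4), and with it the proof of the theorem.

## 6 Discussion and Future Work

### 6.1 Discussion

Exact NFL on a finite space requires invariance under all $n!$ permutations, which suggests that it is a fragile property. For short searches, approximate NFL requires far less. A random Möbius re-encoding is specified by about $3\log_2n$ bits. Applied to any binary cost function, it makes every algorithm behave like random search for any fixed number of evaluations, even an algorithm that knows the original function.

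The theorem also says what can replace a neighborhood as the basis of search. Every free lunch in section 3 comes from a linear relation among three or four points. By Eq. (1), a doubly transitive group outside those families permits no lasting free lunch from any other source.

### 6.2 Future work

Our exponent $c$ decreases very rapidly with $m$, so Eq. (1) allows $m$ to grow only slowly with $n$. Section 3 shows that it must fail when $m$ is of order $\log n$. We do not know the true range, even for the projective line.

A second question is whether Eq. (3) holds for all finite permutation groups. Natural test cases are the groups of Lie type of higher rank acting on Grassmannians and their analogues.

Finally, our exact corollary uses finite subfields. It would be interesting to know whether invariance under $\mathrm{PGL}_2(\mathbb Q)$ also forces exchangeability.

## A Proof related to the rank one groups

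We prove Eq. (8). The plan is to remove the functions other than $\phi_0$ by repeated use of Cauchy–Schwarz. This leaves copies of $\phi_0$ at points that differ by polynomials of lower degree. After $k$ such rounds, the first $k$ coordinates of these points differ only by constants in $Z_k$.

**1) Curves.** A *curve* is a map $p:K\to U$ whose first coordinate has the form $\alpha t+\alpha'$, and whose $i$th coordinate is a polynomial in $t,t^\theta$ of total degree at most $i$. By Eq. (7) these polynomials are unique when $n$ is large.

Let $\mathcal P_l$ be the set of curves whose $i$th coordinate has degree at most $i-l$ for each $i$. A negative degree means that the coordinate is zero, so $\mathcal P_{\nu+1}$ is trivial. The *symbol* $[p]_l$ of $p\in\mathcal P_l$ consists of the homogeneous parts of degree $i-l$ of its coordinates.

Give $x_i$ weight $i$ and $x_1^\theta$ weight 1, and likewise for $y$. By Eq. (6), $(xy)_i-x_i-y_i$ is a sum of monomials of weight $i$, each involving both $x$ and $y$. It follows that each $\mathcal P_l$ is a group under pointwise multiplication, and that the symbol is a homomorphism on $\mathcal P_l$ with kernel $\mathcal P_{l+1}$. For $l=0$ symbols multiply by Eq. (6), and for $l\ge1$ they add.

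**2) Derivatives.** The shift $(\sigma_hp)(t)=p(t+h)$ preserves $\mathcal P_l$ and its symbols. So for $r\in\mathcal P_l$ we can define

$$\partial_hr=[\,r^{-1}\sigma_hr\,]_{l+1}.$$

This depends only on $[r]_l$. Indeed, replacing $r$ by $rv$ with $v\in\mathcal P_{l+1}$ changes it by $[\sigma_hv]_{l+1}-[v]_{l+1}=0$.

To compute it, compare coordinates in $\sigma_hr=r\cdot(r^{-1}\sigma_hr)$. For $l\ge1$ the mixed monomials have degree at most $i-l-2$ and do not contribute. So $\partial_hr$ is the formal derivative of $[r]_l$ in the direction $(h,h^\theta)$.

For $l=0$ we need only the curves $r(t)=\delta_tx$. Here Eq. (6) gives the coordinates of $\partial_hr$ as

$$hx_1,\qquad t^\theta hx_2+t\,h^\theta(x_2-x_1^{1+\theta}),\qquad 2t^{1+\theta}hx_3+t^2h^\theta(x_3-x_1x_2+x_1^{2+\theta}). \tag{13}$$

**3) Steps.** A *list* is a finite sequence of entries $(p,\phi)$, where $p$ is a curve and $|\phi|\le1$. Its value is

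$$V=\mathbb E_{u\in U,\,t\in K}\prod_{(p,\phi)}\phi(u\,p(t)).$$

A *step* selects some entries having the same curve $b$, called the base, and deletes them. It replaces every other entry $(p,\phi)$ by two descendants,

$$(b^{-1}p,\ \phi)\qquad\text{and}\qquad(\sigma_h(b^{-1}p),\ \overline\phi),$$

where $h\in K$ is a fresh uniform parameter.

If $V_h$ is the value of the new list, then $|V|^2\le\mathbb E_h|V_h|$. To see this, substitute $u\,b(t)^{-1}$ for $u$. The deleted factors then depend on $u$ alone, and Cauchy–Schwarz in $u$ removes them.

**4) Elimination.** Call a set of entries *$l$-tight* if their curves lie in one left coset of $\mathcal P_l$. We claim that an $l$-tight set, with all its descendants, can be deleted by steps whose bases descend from that set. Moreover the schedule of steps depends only on $l$, $\nu$ and the size of the set.

We prove this by downward induction on $l$. For $l=\nu+1$ the curves coincide, and one step suffices.

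For $l\le\nu$, consider any step whose base descends from the set. It puts all descendants of the set in $\mathcal P_l$, where shifts preserve cosets of $\mathcal P_{l+1}$. So the descendants of the whole set stay $l$-tight, and the descendants of each single original entry stay $(l+1)$-tight. Delete these families one after another, using the inductive hypothesis. A family awaiting its turn doubles at each step, so all the sizes are determined in advance. This proves the claim.

**5) Rounds.** Suppose the whole list is $l$-tight. Let its curves be $p_0,\dots,p_M$, with $p_0$ carrying $\phi_0$, and put $r_j=p_j^{-1}p_0\in\mathcal P_l$. *Round $l$* deletes the families of $p_1,\dots,p_M$ in turn, as in 4). Let the parameters of its steps be $h_1,\dots,h_s$, and let the base of step $i$ descend from $p_{j(i)}$.

We claim that the surviving curves have the form $p\,v_\omega$, for $\omega\in\{0,1\}^s$, where $v_0$ is trivial, $v_\omega\in\mathcal P_{l+1}$, and

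$$[v_\omega]_{l+1}=\sum_{i}\omega_i\,\partial_{h_i}r_{j(i)}. \tag{14}$$

They carry $\phi_0$ or $\overline{\phi_0}$ according to the parity of $\omega$.

For the proof, note that if $p'$ and $p''$ are current descendants of $p_j$ and $p_0$, then $[p'^{-1}p'']_l=[r_j]_l$. This is because steps preserve that symbol. So at step $i$, if the family of $p_0$ is currently $\{p\,v_\omega\}$, the curve $r=b^{-1}p$ has the same symbol as $r_{j(i)}$. The step replaces $p\,v_\omega$ by

$$r\,v_\omega\qquad\text{and}\qquad r\cdot(r^{-1}\sigma_{h_i}r)\,\sigma_{h_i}v_\omega .$$

Eq. (14) follows by induction on $i$. The surviving list is $(l+1)$-tight, so round $l+1$ can begin, with the curves $v_\omega^{-1}$, $\omega\ne0$, as its $r_j$.

**6) The initial list.** In the definition of $\Lambda$, replace $g$ by $u\delta_tg$ and put $\eta_j=g\xi_j$. Except with negligible probability, all the $\eta_j$ lie in $U$.

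By double transitivity, $\eta_j^{-1}\eta_0$ is uniform on $U\setminus\{o\}$ for each $j\geq 1$, given that both points lie in $U$. So, again except with negligible probability, each $\eta_j^{-1}\eta_0$ has a nonzero $k$th coordinate.

Allowing $t=0$ also has a negligible effect. Thus, up to a negligible error, $\Lambda$ is an average of the values of lists with

$$p_j(t)=\delta_t\eta_j,\qquad r_j(t)=\delta_t(\eta_j^{-1}\eta_0),\qquad(\eta_j^{-1}\eta_0)_k\ne0 .$$

We apply rounds $0,\dots,k-1$ to each such list.

**7) Nondegeneracy.** We claim that, except with negligible probability, at the start of each round $l$ with $1\le l\le k-1$ the $k$th coordinate of every $[r_j]_l$ is nonzero.

For $l=1$, Eqs. (13) and (14) show that one coefficient of this coordinate is a nonzero linear form in the parameters of round 0. (The factor 2 in Eq. (13) occurs only in characteristic 3.)

The only other case is $l=2$ and $k=3$. A nonzero quadratic form in characteristic 3 has a nonzero gradient. So by 2) and Eq. (14), some coefficient is a nonzero linear form in the parameters $h_i,h_i^\theta$ of round 1. In both cases Eq. (7), applied to one parameter with the others fixed, proves the claim.

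**8) The last round.** In round $k-1$, the curve $r_j^{-1}\sigma_hr_j$ lies in $\mathcal P_k$. Its first $k-1$ coordinates vanish, and its $k$th coordinate is a constant $z_j(h)\in Z_k$. By 2), 6) and 7),

$$z_j(h)=\alpha h+\beta h^\theta,\qquad(\alpha,\beta)\ne(0,0),$$

with $\beta=0$ when $k=1$.

The ratio of two nonzero elements of the kernel of $z_j$ is fixed by $\theta$. So the kernel has at most $q$ elements in the unitary case, and at most 3 in the Suzuki and Ree cases. For $k=1$ it is trivial. In every case, the image of $z_j$ is a subgroup of index at most 3 in $Z_k$.

Let $s$ be the number of steps in this round. Since $\phi_0$ has level $k$, Eq. (14) shows that the value of the final list has modulus

$$\big|\mathbb E\,\Delta_{z_{j(1)}(h_1)}\cdots\Delta_{z_{j(s)}(h_s)}\phi_0\big|.$$

Given the earlier rounds, the increments are independent, and each is uniform on a subgroup of index at most 3. So the mean of this modulus is at most $3^sW^k_s(\phi_0)$.

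Let $S$ be the total number of steps in all the rounds. By 4), both $s$ and $S$ depend only on $m$, $k$ and $\nu$. Applying the inequality of 3) at each step, together with Jensen's inequality, gives Eq. (8). QED.
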